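# A Short Proof of Adversarially Robust Conformal Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly smoothed conformal prediction, due to Gendler, Weng, Daniel and Romano, keeps its finite-sample coverage under every attack of bounded $\ell_2$ norm. The original proof imports a quantile lemma and a sharp Lipschitz bound for Gaussian smoothing. We prove the guarantee from first principles, with the same constant, using one rank count and one identity. The count is standard. The simplification is in the smoothing step: after a suitable choice of origin, the gap in the desired inequality is a positive multiple of a visibly nondecreasing function. This replaces the extremal problem solved in earlier proofs. We also prove a corrected form of the accompanying bound for vanilla conformal prediction under attack.

## 1 Introduction

A classifier used in a high-stakes setting should report its uncertainty, and the report should remain reliable when someone tampers with the input. Conformal prediction (Vovk et al., 2005) meets the first requirement. From calibration examples $\{(X_i,Y_i)\}_{i=1}^n$ in $\mathbb R^d\times\mathcal Y$ that are exchangeable with a test example $(X_{n+1},Y_{n+1})$, it builds a set of labels satisfying

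$$\mathbb P[Y_{n+1}\in\mathcal C(X_{n+1})]\ge 1-\alpha \tag{1}$$

for a chosen $\alpha\in(0,1)$.

An attacker can destroy this guarantee by presenting $\tilde X_{n+1}=X_{n+1}+\epsilon$, where $\|\epsilon\|_2\le\delta$ and $\epsilon$ may depend on the model and on all the data. Gendler et al. (2022) introduced randomly smoothed conformal prediction (RSCP), whose sets satisfy

$$\mathbb P[Y_{n+1}\in\mathcal C_\delta(\tilde X_{n+1})]\ge 1-\alpha. \tag{2}$$

Their main result comes in two parts. Their Theorem 1 proves (2) assuming that an attack can raise the score only by a known amount, and it cites the validity of conformal prediction. Their Corollary 1 verifies that assumption for Gaussian smoothing by citing Salman et al. (2019, Lemma 2). The analytic difficulty lies in this second citation, so we prove both parts and cite neither result.

This paper makes two contributions. (i) We give a self-contained proof of (2) in which the smoothing bound is read off from a single identity. Section 4 compares it with the shortest earlier arguments we know. (ii) We correct their Theorem 2, which forms the second half of their Corollary 1 and is false as literally stated. The proof of (2) does not depend on this correction.

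## 2 Conformal Prediction

We recall the split conformal construction. A measurable non-conformity score $\tilde S:\mathbb R^d\times\mathcal Y\to[-\infty,\infty]$ is fitted on a separate training set, with any training randomness independent of the data. The label space may be any measurable space. We assume throughout that the training, calibration and clean test examples are exchangeable. Permuting the calibration and test examples leaves the fitted score unchanged, so the clean scores

$$s_i=\tilde S(X_i,Y_i),\qquad i=1,\dots,n+1,$$

are exchangeable. Ties are allowed. Put $k=\lceil(n+1)(1-\alpha)\rceil$ and

$$Q=\text{the }k\text{th smallest of }s_1,\dots,s_n,+\infty. \tag{3}$$

The vanilla prediction set is

$$\mathcal C(x)=\{y\in\mathcal Y:\tilde S(x,y)\le Q\}. \tag{4}$$

Definition (3) follows the description by rank in Gendler et al. (2022), with $n$ the calibration size. The corresponding quantile level is $(1-\alpha)(1+1/n)$, where their equation (6) prints $1/(n+1)$ for $1/n$.

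A randomized score, such as APS, is also covered. One draws its auxiliary variable independently for each example and carries it along with the label.

## 3 Randomly Smoothed Conformal Prediction

We state the guarantee first for a general score and then for the smoothed score. The proofs are in Section S1 of the Supplementary Material.

### 3.1 Adversarially Robust Calibration

Assume that, for a finite constant $M_\delta\ge0$,

$$\tilde S(\tilde X_{n+1},y)\le\tilde S(X_{n+1},y)+M_\delta\qquad\text{for all }y\in\mathcal Y, \tag{5}$$

and raise the threshold by the same amount:

$$\mathcal C_\delta(x)=\{y\in\mathcal Y:\tilde S(x,y)\le Q+M_\delta\}. \tag{6}$$

**Theorem 1** (Gendler et al., 2022). *If the clean examples are exchangeable and (5) holds, then*

$$\mathbb P[Y_{n+1}\in\mathcal C_\delta(\tilde X_{n+1})]\ge1-\alpha.$$

One can also ask how much coverage survives when the threshold is not raised. Define

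$$\tau=\frac{\min\big(k,\ \#\{i\le n:s_i+M_\delta\le Q\}\big)}{n+1}. \tag{7}$$

This is the level in equation (9) of Gendler et al. (2022), capped at $k/(n+1)$. The cap is inactive when $M_\delta>0$ and $Q$ is finite. Their Theorem 2 asserts that the coverage probability is at least $\tau$. But $\tau$ is random, and Section 5 shows that it can exceed that probability. The following version holds.

**Theorem 2.** *Under the hypotheses of Theorem 1,*

$$\mathbb P[Y_{n+1}\in\mathcal C(\tilde X_{n+1})]\ge\mathbb E[\tau].$$

### 3.2 The Randomly Smoothed Score

Let $S:\mathbb R^d\times\mathcal Y\to[0,1]$ be any measurable base score, let $\sigma>0$, and let $Z\sim\mathcal N(0,I_d)$. Write $\Phi$ for the standard normal distribution function, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$. The RSCP score is

$$\tilde S(x,y)=\Phi^{-1}\big(\mathbb E_Z[S(x+\sigma Z,y)]\big). \tag{8}$$

**Proposition 1** (Salman et al., 2019; Levine et al., 2019). *For all $x,\epsilon\in\mathbb R^d$ and $y\in\mathcal Y$, the score (8) satisfies*

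$$\tilde S(x+\epsilon,y)\le\tilde S(x,y)+\|\epsilon\|_2/\sigma. \tag{9}$$

Our proof measures position $t$ along the line of attack in units of $\sigma$, and places the origin so that the position of the clean point equals its score. The claim then says that, beyond this point, the Gaussian average of $S$ never exceeds $\Phi(t)$. It holds because $\Phi(t)$ minus that average, multiplied by $e^{t^2/2}$, is an average of nondecreasing functions of $t$.

**Corollary 1.** *Take the score (8) and $M_\delta=\delta/\sigma$. For exchangeable clean examples and every attack with $\|\epsilon\|_2\le\delta$,*

$$\mathbb P[Y_{n+1}\in\mathcal C_\delta(\tilde X_{n+1})]\ge1-\alpha
\qquad\text{and}\qquad
\mathbb P[Y_{n+1}\in\mathcal C(\tilde X_{n+1})]\ge\mathbb E[\tau].$$

Like the original corollary, this concerns the exact expectation in (8). Yan et al. (2024) treat its Monte Carlo approximation.

## 4 Related Work

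### 4.1 Conformal Prediction under Attack

The passage from clean to robust coverage through (5) is due to Gendler et al. (2022). The rank count is the classical argument of Vovk et al. (2005); see also Romano et al. (2019, Lemma 2) and Tibshirani et al. (2019, Lemma 1). Those two lemmas use an equivalence between the coverage events for two different quantiles. Theorem 1 needs only an immediate inequality between the quantiles, which is a minor economy.

Massena et al. (2025) identified the error in the original Theorem 2. They give a high-probability replacement that uses an additional i.i.d. holdout set. Our Theorem 2 is a statement in expectation, and needs neither additional data nor independence.

### 4.2 Certified Adversarial Robustness

For indicator functions, (9) is the Gaussian shift inequality (Kuelbs & Li, 1998), which underlies the certificate of Cohen et al. (2019). Later work on robust conformal prediction continues to import this bound (Yan et al., 2024; Zargarbashi et al., 2025). The short proofs we know follow three routes.

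- **Hypothesis testing** (Cohen et al., 2019). Prove the lemma of Neyman & Pearson (1933). Construct a half-space of the prescribed Gaussian mass, find the constant that makes it a level set of the likelihood ratio, apply the lemma, and compute the mass of the half-space after the shift.
- **Gradient bound** (Salman et al., 2019). Differentiate the Gaussian average and $\Phi^{-1}$. Maximize the directional derivative over bounded functions of prescribed mean, evaluate the maximum, and integrate the bound.
- **Reduction to one dimension** (Levine et al., 2020, Appendix A.1). Rotate coordinates and integrate out $d-1$ of them. Then find the extremal function of prescribed mean and evaluate its shifted mean.

Each route identifies an optimizer under a constraint on the mean and then evaluates it. Our proof is one change of density followed by an inspection of signs. It needs no optimality lemma, likelihood-ratio threshold, derivative or reduction of dimension, and infinite scores require no separate argument.

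The first route is the closest, and we owe two ideas to it: the comparison with a half-space and the use of signs. Indeed, subtracting our identity (10) at two values of $t$ gives the Neyman–Pearson inequality for that pair of Gaussians. The underlying principle, that a monotone likelihood ratio preserves a single sign change, is classical (Karlin & Rubin, 1956). What we add is the normalization. With the origin on the boundary of the half-space, the exponential weight switches from decreasing to increasing in $t$ exactly where the sign changes. The separate steps of the first route then collapse into one formula.

## 5 Examples

**The smoothing bound cannot be bypassed.** Suppose that $k\le n$ and that every example equals a fixed pair $(x,y)$. Then $Q=\tilde S(x,y)$, and the first claim of Corollary 1 with $\delta=\|\epsilon\|_2$ is exactly (9). Thus every proof of the RSCP guarantee also proves Proposition 1.

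**The constant is sharp.** In the same setting, take $d=1$ and $S(x,y)=\mathbb I\{x>0\}$, so that $\tilde S(x,y)=x/\sigma$. Under the attack $\epsilon=\delta$, any inflation smaller than $\delta/\sigma$ gives coverage zero.

**The expectation in Theorem 2 cannot be dropped.** Keep this score, with $\sigma=1$, $n=2$, $\alpha=1/3$ and $\epsilon=\delta=1/2$. Let the $X_i$ be i.i.d. uniform on $[0,1]$. Then $Q=\max(X_1,X_2)$, and the vanilla coverage under attack is

$$\mathbb P[X_3+\tfrac12\le Q]=\int_{1/2}^1(q-\tfrac12)\,2q\,dq=\tfrac5{24}.$$

However, $\tau=1/3>5/24$ whenever $|X_1-X_2|\ge1/2$, which has probability $1/4$.

## 6 Conclusions and Future Work

The RSCP guarantee follows at full strength from a rank count and one monotone expectation. The gain in simplicity is in the Gaussian step, where it comes from streamlining a classical sign argument. For Theorem 1 alone, with (5) granted as a hypothesis, our proof is essentially the standard one, and we claim no substantial improvement. A natural next question is whether a similar normalization shortens the proofs of certificates that also use gradient information (Levine et al., 2020).

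## References

- Jeremy Cohen, Elan Rosenfeld, and Zico Kolter. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.
- Asaf Gendler, Tsui-Wei Weng, Luca Daniel, and Yaniv Romano. Adversarially robust conformal prediction. In *ICLR*, 2022.
- Samuel Karlin and Herman Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics*, 27:272–299, 1956.
- James Kuelbs and Wenbo V. Li. Some shift inequalities for Gaussian measures. In *High Dimensional Probability*. Birkhäuser, 1998.
- Alexander Levine, Sahil Singla, and Soheil Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105, 2019.
- Alexander Levine, Aounon Kumar, Thomas Goldstein, and Soheil Feizi. Tight second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.
- Thomas Massena, Léo Andéol, Thibaut Boissin, Franck Mamalet, Corentin Friedrich, Mathieu Serrurier, and Sébastien Gerchinovitz. Efficient robust conformal prediction via Lipschitz-bounded networks. In *ICML*, 2025.
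- Jerzy Neyman and Egon S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.
- Yaniv Romano, Evan Patterson, and Emmanuel Candès. Conformalized quantile regression. In *NeurIPS*, 2019.
- Hadi Salman, Greg Yang, Jerry Li, Pengchuan Zhang, Huan Zhang, Ilya Razenshteyn, and Sébastien Bubeck. Provably robust deep learning via adversarially trained smoothed classifiers. In *NeurIPS*, 2019.
- Ryan J. Tibshirani, Rina Foygel Barber, Emmanuel Candès, and Aaditya Ramdas. Conformal prediction under covariate shift. In *NeurIPS*, 2019.
- Vladimir Vovk, Alex Gammerman, and Glenn Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- Ge Yan, Yaniv Romano, and Tsui-Wei Weng. Provably robust conformal prediction with improved efficiency. In *ICLR*, 2024.
- Soroush H. Zargarbashi, Mohammad Sadegh Akhondzadeh, and Aleksandar Bojchevski. One sample is enough to make conformal prediction robust. In *NeurIPS*, 2025.

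# Supplementary Material

## S1 Supplementary Proofs

The first two proofs contain the whole argument for (2). Write $s_{(1)}\le\dots\le s_{(n+1)}$ for the sorted clean scores, including the test score.

*Proof of Theorem 1.* Replacing $+\infty$ by $s_{n+1}$ in (3) cannot raise the $k$th smallest entry, so $s_{(k)}\le Q$. Hence

$$\begin{aligned}
\mathbb P[Y_{n+1}\in\mathcal C_\delta(\tilde X_{n+1})]
&\ge\mathbb P[s_{n+1}\le s_{(k)}]&&\text{(by (5) and (6))}\\
&=\frac{\mathbb E\big[\#\{i\le n+1:s_i\le s_{(k)}\}\big]}{n+1}&&\text{(by exchangeability)}\\
&\ge\frac{k}{n+1}\ge1-\alpha.&&\square
\end{aligned}$$

*Proof of Proposition 1.* Write $\epsilon=\sigma ru$, where $u$ is a unit vector and $r=\|\epsilon\|_2/\sigma$. It suffices to show that $\tilde S(x+\epsilon,y)\le q+r$ for every real $q\ge\tilde S(x,y)$. Put

$$g(z)=S(x+\sigma(z-qu),y)\in[0,1].$$

The density of $Z+tu$ is $e^{t\,u\cdot z-t^2/2}$ times that of $Z$, and $\Phi(t)=\mathbb P[u\cdot(Z+tu)>0]$. Therefore, for every real $t$,

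$$e^{t^2/2}\Big(\Phi(t)-\mathbb E[g(Z+tu)]\Big)
=\mathbb E\Big[\big(\mathbb I\{u\cdot Z>0\}-g(Z)\big)\,e^{t\,u\cdot Z}\Big]. \tag{10}$$

The integrand on the right is nondecreasing in $t$. Where $u\cdot Z>0$, it is a nonnegative multiple of an increasing exponential. Elsewhere it is a nonpositive multiple of a nonincreasing one.

At $t=q$ the left side is nonnegative, because $\mathbb E[g(Z+qu)]=\Phi(\tilde S(x,y))\le\Phi(q)$. It is therefore nonnegative at $t=q+r$, which says that $\Phi(\tilde S(x+\epsilon,y))\le\Phi(q+r)$. $\square$

*Proof of Theorem 2.* Append $s_{(n+2)}=+\infty$ to the sorted list. Then $Q$ is its $k$th entry after one copy of $s_{n+1}$ is deleted. Thus $Q\le s_{(k+1)}$, with equality if $s_{n+1}\le s_{(k)}$. Define

$$G=\{i\le n+1:s_i\le s_{(k)}\}\ \cap\ \{i\le n+1:s_i+M_\delta\le s_{(k+1)}\}.$$

Both sets are sublevel sets of the scores, so one contains the other. The first has at least $k$ elements, and the second contains every index counted in (7). Hence $|G|\ge(n+1)\tau$. If $n+1\in G$, then $s_{n+1}+M_\delta\le s_{(k+1)}=Q$. Consequently,

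$$\begin{aligned}
\mathbb P[Y_{n+1}\in\mathcal C(\tilde X_{n+1})]
&\ge\mathbb P[n+1\in G]&&\text{(by (4) and (5))}\\
&=\frac{\mathbb E|G|}{n+1}&&\text{(by exchangeability)}\\
&\ge\mathbb E[\tau].&&\square
\end{aligned}$$

*Proof of Corollary 1.* Proposition 1 holds for every $x$, $y$ and $\epsilon$, so it gives (5) with $M_\delta=\delta/\sigma$ however the attack is chosen. The first claim is then Theorem 1, and the second is Theorem 2. $\square$
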